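# How long does Leiden take to guarantee well-connected communities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Leiden algorithm is iterated, it eventually removes every sparse cut from its communities. The known proof of this gives no useful bound on the number of iterations. We provide such a bound for the Constant Potts Model with a fixed resolution $\gamma$, on every graph with $n$ nodes and edge weights in $[0,1]$ of polynomial precision. We call a partition well connected if every cut of every community has density at least $10^{-6}\gamma^8$, and at least $\gamma-\varepsilon$ in communities where almost all nodes belong by a clear margin. Let $\theta\le1$ be the randomness parameter of the refinement phase. We prove that, from any initial partition, the expected number of iterations that end without such a partition is at most $\exp(O(1/\theta+\theta\log^2n))$. For small $\gamma$ and $\theta\le1/20$, we prove a matching lower bound on weighted graphs, starting from the singleton partition. In this range, the worst case is therefore polynomial precisely when $\theta$ is of order $1/\log n$, and it is $n^{\Theta(\log n)}$ for fixed $\theta$. A one-line change to the refinement phase gives a polynomial bound for every fixed $\theta\le 1$, with density $\gamma-\varepsilon$ in all communities.

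## I. Introduction

A community in a network should be hard to cut into two. The Louvain algorithm [2] offers no such assurance, and Traag, Waltman and van Eck [1] showed that its communities need not even be connected. They introduced the Leiden algorithm to address this.

The guarantee of the Leiden algorithm is easiest to state for the Constant Potts Model (CPM) [3], which has quality function

$$\mathcal H=\sum_c\left[e_c-\gamma\binom{n_c}{2}\right].$$

Here community $c$ has $n_c$ nodes and internal edge weight $e_c$, and $\gamma$ is the resolution. It is proved in [1] that the iterated algorithm converges to a partition in which every cut of every community has density at least $\gamma$.

This guarantee is asymptotic. Its proof waits for one favourable sequence of random choices by all nodes of a community, which may be exponentially unlikely. The properties that hold after one iteration, or after a stable iteration, do not exclude a community that consists of two large cliques joined by a single edge. Park et al. [4] found many communities with small cuts in the output of the algorithm on empirical networks.

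To our knowledge, earlier results on convergence times concern the movement of individual nodes. For CPM, such movements reach a local optimum in pseudo-polynomial time [5]. In stochastic block models, they recover two blocks from a random bisection if the signal is strong enough [6], but they can be trapped when there are more blocks [7]. These results do not address the refinement phase, which is the part of the Leiden algorithm that finds sparse cuts.

In this paper, we analyse the refinement phase on arbitrary graphs. For CPM with a fixed resolution, and for a relaxed form of the guarantee (Section II), we show that the logarithm of the number of iterations is governed by

$$\Phi=\frac1\theta+\theta\log^2n,$$

where $\theta$ is the parameter that controls the randomness of the refinement (Section III). The upper bound holds for every $\gamma\in(0,1)$. The matching lower bound uses weighted graphs and small $\gamma$. We also give a modified refinement phase with a stronger guarantee, and a bound for cuts with few edges that covers modularity as well.

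Our upper bound builds on an idea of Mathieu and Schudy [8]. They showed that, for dense maximum cut, a greedy pass in random order is nearly optimal once a small initial sample has been placed correctly. We treat the refinement phase as a pass of this kind. The new difficulties are that the number of parts is unbounded, that choices are noisy, and that a node loses its turn if another node joins it first. The main text explains the results informally, and the appendices contain the proofs.

## II. Leiden algorithm

We study the algorithm as specified in the pseudo-code of [1, Appendix A]. An iteration repeats three phases until each community is a single node of the aggregate graph.

1. *Local moving.* Nodes are taken from a queue, which initially holds all nodes in random order. A node moves to the best community, possibly an empty one, if this strictly increases $\mathcal H$.
2. *Refinement.* Each community is divided into *pieces*, initially singletons. Its nodes are visited once, in random order. A node that is still alone either stays alone or joins a piece. Among the options with gain $\Delta\mathcal H\ge0$, it chooses with probability proportional to $\exp(\Delta\mathcal H/\theta)$. Nodes and pieces that are connected to the rest of the community with density below $\gamma$ do not take part.
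3. *Aggregation.* The pieces become the nodes of a new graph, and they keep their communities.

Each iteration starts from the output of the previous one, which gives partitions $\mathcal P_0,\mathcal P_1,\dots$. An iteration is *stable* if it leaves the partition unchanged.

### A. Well-connected communities

Unless stated otherwise, we use CPM with $0<\gamma<1$. Graphs have $n\ge2$ nodes, no loops and edge weights in $[0,1]$. The weights and $\gamma$ are integer multiples of $1/q$. For unweighted graphs and a fixed rational $\gamma$, the integer $q$ is a constant.

Let $E(S,T)$ be the total edge weight between $S$ and $T$. A community $C$ is *uniformly $\alpha$-dense* if $E(S,C-S)\ge\alpha|S||C-S|$ for all $S\subseteq C$. The asymptotic guarantee of [1] is the case $\alpha=\gamma$.

**Definition 1.** Let $0<\varepsilon<\gamma$. A community $C$ is *$\varepsilon$-firm* if all but at most $\varepsilon^2|C|/200$ of its nodes satisfy $E(v,C)\ge(\gamma+\varepsilon)|C|$. A partition is *$\varepsilon$-well connected* if

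- (i) every community is uniformly $10^{-6}\gamma^8$-dense, and
- (ii) every $\varepsilon$-firm community is uniformly $(\gamma-\varepsilon)$-dense.

Condition (i) rules out arbitrarily badly connected communities: every community is an expander, with a constant that depends only on $\gamma$. Condition (ii) recovers almost the full asymptotic guarantee, provided that few nodes are close to leaving the community.

## III. Guarantees in finite time

Table I summarises the results.

| Refinement | Communities after a stable iteration [1] | Worst-case number of iterations until $\varepsilon$-well connected |
|---|---|---|
| Leiden, $\theta=o(1/\log n)$ | connected | $e^{\Theta(1/\theta)}$ |
| Leiden, $\theta=\Theta(1/\log n)$ | connected | $n^{\Theta(1)}$ |
| Leiden, fixed $\theta\le1/20$ | connected | $n^{\Theta(\log n)}$ |
| Modified, fixed $\theta\le1$ | connected | $O(qn^2)$ |

*Table I. Bounds for fixed rational $\gamma$, fixed $\varepsilon$ and $q=n^{O(1)}$. The lower bounds require $\gamma\le10^{-5}$ and $\varepsilon\le\gamma/2$, and they use weighted graphs.*

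### A. Upper bound

**Theorem 1.** *Let $0<\varepsilon<\gamma<1$. There is a constant $K$, polynomial in $1/\varepsilon$, such that the following holds for every graph and every $\theta\in(0,1]$. An iteration that starts from a partition that is not $\varepsilon$-well connected strictly increases $\mathcal H$ with probability at least $e^{-K\Phi}$. Consequently, for every $\mathcal P_0$,*

$$\mathbb E\,\#\{t\ge0:\ \mathcal P_t\text{ is not }\varepsilon\text{-well connected}\}\le qn^2e^{K\Phi}.$$

The theorem counts all bad partitions in the infinite run. This matters because a later merger may create a new sparse cut.

It also gives a stopping rule. A run passes through at most $qn^2+1$ distinct partitions. Suppose we stop after $\lceil e^{K\Phi}\log((qn^2+1)/\eta)\rceil$ consecutive stable iterations. By a union bound, the result is then $\varepsilon$-well connected with probability at least $1-\eta$.

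The reason for the theorem is that the refinement needs luck only for its first $L=O(1+\theta\log n)$ nodes. These nodes form a random sample of the community. With probability $e^{-O(L^2/\theta)}$, they arrange themselves into a good partition of the sample. The typical behaviour of the other nodes then extends this to a good partition of the whole community. Finally, $L^2/\theta$ is of order $\Phi$.

### B. Lower bound

Both terms of $\Phi$ are necessary.

**Theorem 2.** *Fix a rational $\gamma\in(0,10^{-5}]$ and $0<\varepsilon\le\gamma/2$. There is a constant $c>0$ such that, for all large $n$ and all $\theta\in(0,1/20]$, some weighted graph with $n$ nodes and $q\le n$ has the following property. If $\mathcal P_0$ is the singleton partition, then with probability at least $1/2$ no $\mathcal P_t$ with $1\le t\le e^{c\Phi}$ is $\varepsilon$-well connected.*

The two terms have different causes. With too little randomness, nodes keep merging across the sparse cut, along a few heavy edges. Condition (i) then fails.

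With too much randomness, a small piece must compete with a linear number of singletons, so large pieces are slow to appear. We construct a firm community in which a small auxiliary structure produces one large piece early. This piece absorbs both sides of a cut of density $O(\gamma^2)$ before a rival can form. Condition (ii) then fails.

### C. A modified refinement phase

The term $\theta\log^2n$ and our firmness assumption both come from the fact that a node may join a node that has not yet been visited. The *modified refinement* forbids this: a node may join a piece only if all nodes of that piece have been visited.

**Theorem 3.** *Let $0<\varepsilon<\gamma<1$ and $\theta\in(0,1]$. With the modified refinement, for every graph and every $\mathcal P_0$, the expected number of $t$ for which some community of $\mathcal P_t$ is not uniformly $(\gamma-\varepsilon)$-dense is at most $qn^2e^{K/\theta}$. Here $K$ is polynomial in $1/\varepsilon$.*

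### D. Cuts with few edges

Theorems 1 and 3 become weak when $\gamma$ tends to zero quickly with $n$. For cuts with few edges, a different argument applies to the original algorithm at every resolution. It is modelled on Karger's analysis of random contraction [9].

**Theorem 4.** *Consider an unweighted graph without isolated nodes, either CPM or modularity, any $\gamma>0$ and any $\theta\in(0,1]$. Suppose that a community has a cut with at most $k\ge1$ edges, and that splitting it along this cut increases $\mathcal H$. Then an iteration increases $\mathcal H$ with probability at least $\frac12\exp(-64k(k+\log n)/\theta)$.*

For modularity, gains are measured in units of edges, as in [1, Appendix A].

## IV. Discussion

We have turned the asymptotic guarantee of the Leiden algorithm into a guarantee in finite time, for CPM at a fixed resolution and in the relaxed sense of Definition 1. For small resolutions, we have determined the worst-case number of iterations up to a constant factor in the exponent.

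It was observed in [1] that $\theta$ works well in an intermediate range. Theorems 1 and 2 show that such a range also exists in the worst case, and that it shifts with the size of the network. Our constants are far too large to recommend numerical values, and we report no experiments.

Several questions remain open. We do not know whether firmness can be dropped from condition (ii) for the original algorithm, or whether the term $\theta\log^2n$ is needed for condition (i) alone. We also do not know whether Theorem 2 holds for unweighted graphs. Our results concern splitting communities, and they give no bound on the time to reach subset optimality.

## Appendix A: Mathematical notation

Logarithms are natural. Let $b(u,v)=E(u,v)-\gamma$ for $u\ne v$, and let $b(v,v)=0$, so that $|b|\le1$. We write $b(S,T)=\sum_{u\in S,v\in T}b(u,v)$. A partition $\mathcal Q$ of any set of nodes has quality $\mathcal H(\mathcal Q)=\frac12\sum_{T\in\mathcal Q}b(T,T)$. The *boundary* of a subset $T$ of a community $C$ is $b(T,C-T)$.

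A *step* of the refinement is the visit of one node. The *gain* of a piece $T$ for a node $v$ is $b(v,T)$, and its *propensity* is $e^{b(v,T)/\theta}$. Staying alone has gain $0$.

An unvisited node is *free* if it is still alone. A node is *captured* if another node joins it before its visit, in which case it never moves. We identify a piece over time by the node with which it started. A piece contains at most one unvisited node.

The *unrestricted refinement* is the refinement without the rule that excludes nodes and pieces of negative boundary.

We use three elementary facts.

- Only local moves change the partition, and each of them strictly increases $\mathcal H$. An iteration is therefore stable exactly when it makes no local move at any level.
- A run has at most $qn^2$ unstable iterations, since $\mathcal H$ is a multiple of $1/q$ in an interval of length at most $n^2$.
- An iteration ends with probability one. At a level without moves, a community with several nodes contains a pair with $b\ge0$, which merges with positive probability.

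**Lemma 1.** *Let $C$ be a community of $\mathcal P$. If $\mathcal P$ admits an improving move of a single node, an iteration from $\mathcal P$ is unstable. Otherwise $b(v,C)\ge0$ for all $v\in C$. In that case, the probability of instability is at least the probability that the unrestricted refinement of $C$ ends in a partition $\mathcal R$ with $\mathcal H(\mathcal R)>\mathcal H(\{C\})$.*

*Proof.* The first two claims follow from the definition of local moving. For the third, couple the actual and the unrestricted refinement until some piece has a negative boundary.

If this happens, the piece has at least two nodes, and it never changes again in the actual refinement. It becomes an aggregate node that gains by leaving $C$, so the next local moving phase makes a move.

If it does not happen, the actual refinement also ends in $\mathcal R$. A stable iteration would then assemble $C$ from $\mathcal R$ by mergers of non-negative gain, which implies $\mathcal H(\{C\})\ge\mathcal H(\mathcal R)$. ∎

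We use Hoeffding's inequality for sampling without replacement [11]. We also use Chernoff bounds for adapted sequences of events. If the conditional probabilities sum to at most $m$, the probability that at least $k$ events occur is at most $(em/k)^k$. If each of $s$ conditional probabilities is at least $p$, the probability that fewer than $0.9ps$ events occur is at most $e^{-ps/200}$.

## Appendix B: Upper bounds

Let $C$ be a community with $N$ nodes. We write $v_1,\dots,v_N$ for the visiting order and $V_t=\{v_1,\dots,v_t\}$. Constants in $O(\cdot)$ are absolute in this appendix.

### 1. Seeding

Fix a decomposition of $C$ into disjoint sets $G_1,G_2,D$, and an integer $2\le L<N$. The *seeded process* draws a uniform order. It divides $V_L\cap G_1$ and $V_L\cap G_2$ according to optimal partitions of these two sets, whose parts we call *seeds*. All other nodes remain alone. From step $L+1$ onwards, it follows the unrestricted refinement. We write $\Pr^*$ and $\mathbb E^*$ for this process.

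**Lemma 2.** *Every event concerning the final pieces satisfies $\Pr\ge\pi\Pr^*$, where $\Pr$ refers to the unrestricted refinement and $\pi=(LNe^{L/\theta})^{-L}$. If instead $N\le L$, the unrestricted refinement ends in an optimal partition of $C$ with probability at least $\pi$.*

*Proof.* A part $T$ of an optimal partition satisfies $b(R,T-R)\ge0$ for all $R\subseteq T$. It can therefore be built one node at a time with non-negative gains [1, Theorem 1].

Given the set $V_L$, fix an order that builds the seeds in this way. The first node of each seed stays alone, and so do the nodes of $D$. This order has conditional probability $1/L!$. Each prescribed choice has propensity at least $1$, out of a total of at most $Ne^{L/\theta}$. After step $L$, the two processes have the same law. The case $N\le L$ is proved in the same way. ∎

### 2. Extending a sample

For a partition $\mathcal T$ of $V_t$ and any $v\in C$, define

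$$\varphi_{\mathcal T}(v)=\max\Big(0,\ \max_{T\in\mathcal T}b(v,T)\Big).$$

We write $\langle f\rangle_S$ for the average of $f$ over $S$. The next lemma uses the subsampling technique of [10]. Its bound does not depend on the number of parts.

**Lemma 3.** *For $t\ge2$, we have $\mathbb E\max_{\mathcal T}\big(\langle\varphi_{\mathcal T}\rangle_{V_t}-\langle\varphi_{\mathcal T}\rangle_C\big)=O(t^{4/5})$.*

*Proof.* Let $s=\lceil\sqrt t\,\rceil$. Given the order and $\mathcal T$, draw $i_1,\dots,i_s$ independently and uniformly from $\{1,\dots,t\}$, and put

$$f(v)=\max\Big(0,\ \max_{T\in\mathcal T}\frac1s\sum_{j:\,v_{i_j}\in T}b(v,v_{i_j})\Big).$$

The term for $T$ has mean $b(v,T)/t$ and variance at most $|T|/(ts)$. These variances sum to at most $1/s$. Hence $\mathbb E|f(v)-\varphi_{\mathcal T}(v)/t|\le s^{-1/2}$ for every $v$, and some choice of indices satisfies

$$\frac1t\big(\langle\varphi_{\mathcal T}\rangle_{V_t}-\langle\varphi_{\mathcal T}\rangle_C\big)\le\langle f\rangle_{V_t}-\langle f\rangle_C+2s^{-1/2}.$$

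The function $f$ is described by the indices and a partition of $\{1,\dots,s\}$, so there are at most $t^{2s}$ descriptions. Fix a description, and condition on the nodes at its indices. Then $f:C\to[0,1]$ is determined, and the rest of $V_t$ is a uniform sample of the remaining nodes. Hoeffding's inequality gives

$$\Pr\big(\langle f\rangle_{V_t}-\langle f\rangle_C>s/t+a\big)\le e^{-2a^2t}.$$

With $a^2=(s+1)\log t/t$, the union over all descriptions has probability at most $t^{-2}$. The expectation in the lemma is therefore at most $t(2s^{-1/2}+s/t+a+t^{-2})=O(t^{4/5})$. ∎

**Lemma 4.** *Let $\mathcal Q$ be a partition of $C$ in which every part with several nodes lies in $G_1$ or in $G_2$. Let $p_t=\Pr^*(v_{t+1}\text{ is captured})$. The final partition $\mathcal R$ of the seeded process satisfies*

$$\mathbb E^*\mathcal H(\mathcal R)\ge\mathcal H(\mathcal Q)-\binom N2\left[O\Big(\frac{\theta\log N}{L}+L^{-1/6}\Big)+4\sum_{t=L}^{N-1}\frac{p_t}t\right].$$

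*Proof.* Let $\mathcal T_t$ be the restriction to $V_t$ of the pieces after step $t$. Put $\varphi_t=\varphi_{\mathcal T_t}$ and $h_t=\mathcal H(\mathcal T_t)/\binom t2$. The partition $\mathcal T_L$ is at least as good as the restriction of $\mathcal Q$ to $V_L$. Hence $\mathbb E^*h_L\ge\mathcal H(\mathcal Q)/\binom N2$.

Let $g_t=\mathcal H(\mathcal T_{t+1})-\mathcal H(\mathcal T_t)$. We have $2\mathcal H(\mathcal T_t)\le t\langle\varphi_t\rangle_{V_t}$, and $\varphi_t\le t-1$ on $V_t$. It follows that

$$h_{t+1}-h_t=\frac2{t(t+1)}\Big(g_t-\frac{2\mathcal H(\mathcal T_t)}{t-1}\Big)\ge\frac2{t(t+1)}\big(g_t-\langle\varphi_t\rangle_{V_t}-1\big).\tag{B1}$$

Suppose that $v_{t+1}$ is free. Its expected gain equals $\theta$ times the logarithm of the total propensity, minus $\theta$ times the entropy of its choice. This is at least the largest gain minus $\theta\log N$. Restricting a piece to $V_t$ changes its gain by at most $1$. The conditional expectation of $g_t$ is therefore at least $\varphi_t(v_{t+1})-2-\theta\log N$.

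If $v_{t+1}$ is captured, we use $g_t\ge\varphi_t(v_{t+1})-2t$.

Given the past, $v_{t+1}$ is uniform in $C-V_t$, and

$$\langle\varphi_t\rangle_{C-V_t}=\langle\varphi_t\rangle_{V_t}-\frac N{N-t}\big(\langle\varphi_t\rangle_{V_t}-\langle\varphi_t\rangle_C\big).$$

By Lemma 3 and Eq. (B1),

$$\mathbb E^*(h_{t+1}-h_t)\ge-\frac2{t^2}\Big(3+\theta\log N+O(t^{4/5})\frac N{N-t}+2tp_t\Big).$$

We sum this over $L\le t<N$. Splitting at $N/2$ shows that $\sum_t t^{-6/5}N/(N-t)=O(L^{-1/5}+N^{-1/5}\log N)=O(L^{-1/6})$, which proves the lemma. ∎

### 3. Captured nodes

**Lemma 5.** *Let $0<\mu\le1$ and $0<\beta\le\mu^2/20$. Suppose that $|D|\le\beta N$ and that every $v\in G_i$ satisfies*

$$b(v,G_i)\ge2\mu N,\qquad E(v,G_{3-i})\le\beta N.\tag{B2}$$

*If $L\ge K_1(1+\theta\log N)$, where $K_1$ is a sufficiently large polynomial in $1/\beta$, then $\sum_{t=L}^{N-1}p_t/t\le6\beta$.*

*Proof.* Consider the following properties of the order.

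- Every $v\in V_L\cap G_i$ has $b(v,V_L\cap G_i)\ge\mu L$.
- For all $t\ge L$, we have $|V_t\cap D|\le2\beta t$.
- For all $t\ge L$, if $v=v_{t+1}\in G_i$, then $b(v,V_t\cap G_i)\ge(2\mu-\beta)t$ and $E(v,V_t\cap G_{3-i})\le2\beta t$.

We apply Hoeffding's inequality, conditioning on the node $v$ where there is one. The probability that some property fails is at most $Le^{-\Omega(\mu^2L)}+3\sum_{t\ge L}e^{-\Omega(\beta^2t)}\le\beta/2$. Fix an order that has all three properties.

Distinct seeds in $G_i$ have $b\le0$ between them, by optimality. A seed $T\subseteq G_i$ therefore satisfies

$$\mu L|T|\le b(T,V_L\cap G_i)\le b(T,T)\le|T|^2.$$

So every seed has at least $\mu L$ nodes, and there are at most $1/\mu$ seeds. A piece that contains a seed from $G_i$ is called an *$i$-piece*.

We claim that, with probability at least $1-\beta/2$, every free node of $G_i$ visited after step $L$ joins an $i$-piece. Suppose that this holds up to step $t$. Then only nodes of $D$ have captured other nodes. Call a node a *stray* if it is captured or lies in $V_t\cap D$. There are at most $4\beta t$ strays, and the union of the $i$-pieces differs from $V_t\cap G_i$ only in strays.

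Let $v_{t+1}\in G_i$ be free. Its gains for the $i$-pieces sum to at least $(2\mu-5\beta)t\ge\mu t$, so one of them is at least $\mu^2t$. Any other piece is a free singleton, or consists of strays and nodes of $V_t\cap G_{3-i}$. Its gain is at most $\max(1,6\beta t)\le\mu^2t/2$. The claim thus fails at this step with probability at most $Ne^{-\mu^2L/(2\theta)}\le\beta/(2N)$. This proves the claim.

Let $c_t\le t$ be the number of captures up to step $t$. With probability at least $1-\beta$, we have $c_t\le|V_t\cap D|$. Hence $\mathbb E^*c_t\le2\beta t$.

For $t\le N/2$, this gives $p_t\le2\beta t/(N-t)\le4\beta t/N$, so these terms contribute at most $2\beta$ to the sum. The remaining terms contribute at most $(2/N)\mathbb E^*c_N\le4\beta$. ∎

### 4. Proof of Theorem 1

Let $C$ violate Definition 1 through a cut $(S_1,S_2)$. By Lemma 1, we may assume that $b(v,C)\ge0$ for all $v\in C$. If the cut has density at most $\gamma-\alpha$, then $0\le b(S_i,C)\le|S_i|^2-\alpha|S_1||S_2|$. Therefore

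$$|S_i|\ge\frac{\alpha N}{1+\alpha},\qquad b(S_1,S_2)\le-\frac{\alpha^2N^2}{2(1+\alpha)}.\tag{B3}$$

*Condition (i) fails.* Take $\alpha=\gamma/2$, $\mu=\gamma^2/7$, $\beta=\gamma^4/1000$ and $\delta=\gamma^2/12$. Let $G_i$ consist of the nodes $v\in S_i$ with $E(v,S_{3-i})\le\beta N$, and let $D$ be the rest of $C$.

The cut has density less than $\beta^2$, so $|D|\le2E(S_1,S_2)/(\beta N)\le\beta N$. By Eq. (B3), both sides have at least $\gamma N/3$ nodes. For $v\in G_i$, we obtain

$$b(v,G_i)\ge-b(v,S_{3-i})-|D|\ge(\gamma^2/3-2\beta)N\ge2\mu N.$$

*Condition (ii) fails.* Take $\alpha=\varepsilon$, $\mu=\varepsilon/3$, $\beta=\varepsilon^2/200$ and $\delta=\varepsilon^2/4$. Let $G_1$ consist of the nodes with $E(v,C)\ge(\gamma+\varepsilon)N$, let $G_2=\emptyset$, and let $D$ be the rest. Firmness gives $|D|\le\beta N$. For $v\in G_1$, we have $b(v,G_1)\ge(\varepsilon-\beta)N\ge2\mu N$.

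In both cases, Lemma 5 applies, $b(S_1,S_2)\le-\delta N^2$ and $\delta\ge28\beta$. Let $\mathcal Q$ be obtained from $\{S_1,S_2\}$ by making the nodes of $D$ singletons. Then $\mathcal H(\mathcal Q)\ge\mathcal H(\{C\})+(\delta-\beta)N^2$.

Put $L=\lceil K_1(1+\theta\log N)\rceil$, with $K_1$ polynomial in $1/\beta$ and so large that the $O(\cdot)$ term in Lemma 4 is at most $\beta$. If $N>L$, Lemmas 4 and 5 give

$$\mathbb E^*\mathcal H(\mathcal R)-\mathcal H(\{C\})\ge(\delta-14\beta)N^2\ge\delta N^2/2.$$

The difference $\mathcal H(\mathcal R)-\mathcal H(\{C\})$ never exceeds $N^2/2$, so it is positive with probability at least $\delta$ in the seeded process. By Lemmas 1 and 2, the iteration is unstable with probability at least $\delta\pi$. If $N\le L$, the same bound follows from the second part of Lemma 2, because $\{C\}$ is not optimal.

Finally, $\log(1/\pi)\le3L^2/\theta=O(K_1^2\Phi)$, and $\Phi\ge1$. This gives the bound $e^{-K\Phi}$. Each bad partition is followed by an unstable iteration with at least this conditional probability, and there are at most $qn^2$ unstable iterations. The bound on the expectation follows. ∎

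### 5. Proof of Theorem 3

Lemma 1 holds unchanged for the modified refinement. No node is ever captured, and the node visited at step $t+1$ has at most $t+1$ options.

The choices prescribed in Lemma 2 involve only visited nodes, so that lemma now holds with $\pi=(L^2e^{L/\theta})^{-L}$. In the proof of Lemma 4, we have $p_t=0$, and $\theta\log N$ is replaced by $\theta\log(t+1)$. The entire bracket in that lemma becomes $O(L^{-1/6})$.

Let $(S_1,S_2)$ be a cut of density less than $\gamma-\varepsilon$. Take $G_1=C$ and $\mathcal Q=\{S_1,S_2\}$. By Eq. (B3), $\mathcal H(\mathcal Q)\ge\mathcal H(\{C\})+\varepsilon^2N^2/4$. For a suitable $L=O(\varepsilon^{-12})$, the seeded process retains half of this advantage in expectation. As above, the iteration is unstable with probability at least $\pi\varepsilon^2/4\ge e^{-K/\theta}$, and the theorem follows. ∎

## Appendix C: Lower bounds

A local move never takes a node to a community to which it has no edges, because an empty community is strictly better. We may therefore take disjoint unions of graphs, and add isolated nodes to reach exactly $n$ nodes.

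### 1. Too little randomness

Take two cliques with $a=\lceil2\cdot10^6\gamma^{-8}\rceil$ nodes each and edge weights $1/2$. Join them by a perfect matching with edge weights $1$. The cut between the cliques has density $1/a$, so the whole graph, taken as a community, violates condition (i).

**Lemma 6.** *From the singleton partition, each of the first $t$ iterations returns this graph as one community, except with probability at most $4a^2te^{-1/(2\theta)}$.*

*Proof.* Suppose that all groups are singletons or matched pairs. A single node then gains $1-\gamma$ by joining its partner, and at most $1/2-\gamma$ by any other choice. The first local moving phase therefore produces the matched pairs. In each iteration, the first refinement also produces the matched pairs, except with probability at most $(2a)^2e^{-1/(2\theta)}$.

Any two pairs have $b=1-4\gamma>0$ between them. An iteration never ends with two communities that gain by merging [1, Appendix D], so the first iteration returns one community. In this community, single nodes and proper unions of pairs have positive boundaries. The later iterations are therefore stable. ∎

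With a purely greedy refinement, the same argument shows that this community is never split.

### 2. Too much randomness

Let $M$ be a large even integer and $N=M^{20}$. We assume that

$$\theta\le1/20,\qquad\lambda:=\theta\log N\ge10^7.$$

In particular, $1/\theta\le\log N$ and $e^{1/\theta}\le N^{10^{-7}}$. All $o(\cdot)$ terms below are uniform in $\theta$.

The graph $\Gamma$ has node classes $U,X,Y,Z,W$, with sizes

$$|U|=M,\quad|X|=M^5,\quad|Y|=M^4,\quad|Z|=\lfloor N/\log N\rfloor,\quad|W|=N.$$

Put $\rho=50\gamma$. We divide $W$ into classes $W_1,\dots,W_4$, where $|W_2|=|W_3|=\lceil\rho N\rceil$ and $|W_1|=|W_4|$. Nodes in $W_i$ and $W_j$ are joined with weight $1$ if $|i-j|\le1$, and they are not joined otherwise. Every other pair has weight $\gamma+b$, with $b$ given by the following table.

| $U$–$X$ | $X$–$Y$ | $Y$–$Z$ | $Z$–$Z$ | $Z$–$W$ | $X$–$(X\cup Z\cup W)$ | remaining pairs |
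|---|---|---|---|---|---|---|
| $0.9$ | $0.1$ | $M^{-1}$ | $1/2$ | $M^{-17}$ | $-N^{-3}$ | $0$ |

Finally, we choose $20$ *primers* in each of the eight classes $U,X,Y,Z,W_1,\dots,W_4$, and we raise the weight between any two primers to $1$. The primers are needed only to handle the start from singletons.

Taken as one community, $\Gamma$ is $\varepsilon$-firm. Indeed, nodes of $W$ have weighted degree at least $N/2-1$, and there are only $o(N)$ other nodes. The cut around $W_1\cup W_2$ has density $4\rho^2+o(1)\le\gamma/10+o(1)$. So this community violates condition (ii).

Call a set $S$ *balanced* if $|S\cap W_1|$ and $|S\cap W_4|$ differ by at most $N/100$.

**Lemma 7.** *Every balanced set has a non-negative boundary in $\Gamma$.*

*Proof.* Let $S$ be a non-empty proper subset, and let $R=S\cap W$. By taking complements, we may assume that $|R|\le N/2$. The negative values of $b$ outside $W\times W$ contribute at most $2M^5N^{-2}<M^{-17}$ in absolute value to the boundary.

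- If $R=\emptyset$, a pair with $b\ge M^{-17}$ crosses the cut, because such pairs form a connected graph.
- If $1\le|R|\le N/4$, every node of $R$ has at least $N/4$ neighbours in $W-R$. Hence $b(R,W-R)\ge1$.
- If $N/4<|R|\le N/2$, then $0.11N\le|R\cap W_1|\le0.26N$. The cut contains at least $0.02N^2$ edges inside $W_1$, so again $b(R,W-R)\ge1$. ∎

**Lemma 8.** *Except with probability $N^{-\lambda/10^4}$, the unrestricted refinement of $\Gamma$ has the following properties. Every piece is balanced at all times, and every union of final pieces is balanced.*

*Proof.* We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $N^{-\lambda/5000}$. Estimates of conditional probabilities are used up to the first time at which one of their premises fails.

We allow the $160$ primers to make arbitrary choices. Statements about the choice of a node refer to the other nodes. Let $u_T,x_T,y_T,z_T,w_T$ count the nodes of each class in a piece $T$, and put

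$$\Lambda=\log^2N,\qquad\tau=\lceil N\log N/M\rceil,\qquad r=\lceil\lambda/100\rceil.$$

We use two observations throughout.

- **(O1)** W.o.p., no node ever chooses an option whose gain is more than $\Lambda$ below its best gain. The failure probability is at most $4N^2e^{-\Lambda/\theta}$.
- **(O2)** Up to step $10\tau$, at most $20\tau=o(|Z|)$ nodes have been visited or captured. Every node outside $X$ then has at least $N/4$ singletons of $W$ among its options, and so has total propensity at least $N/4$.

*Stage 1: unaided pieces grow slowly.* Call a join *slow* if it is made by a node of $Z\cup W$ with gain at most $r+200$. By (O2), a given piece receives a slow join in a given step with probability at most $4e^{(r+200)/\theta}/N\le N^{-0.989}$. It receives $r$ slow joins by step $10\tau$ with probability at most $N^{-0.03r}$. So w.o.p. no piece does.

By induction on the steps, the following statements hold up to step $10\tau$:

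$$y_T=0\ \Rightarrow\ z_T+w_T\le r+160,\tag{C1}$$

$$z_T<M^7\ \Rightarrow\ w_T\le r+160.\tag{C2}$$

Indeed, as long as one of these bounds holds, every join that increases the bounded quantity is slow or is made by a primer. Note that $r+200<\Lambda/2$.

*Stage 2: a piece that attracts $Z$ appears early.* Call a piece *ripe* if $y_T/M+z_T/2\ge2\Lambda$. Put $A=e^{0.8/\theta}\ge e^{16}$ and $t_1=\lceil320\lambda N/(AM)\rceil$, so that $2t_1\le\tau$. We show that w.o.p. a ripe piece exists by step $2t_1$. Until one exists, the gain of a piece $T$ for a node of $Y$ is $0.1x_T+o(\theta)$.

Call a piece *special* if $u_T\ge1$ or $y_T\ge2$. Call it *ordinary* if $u_T=0$ and $y_T=1$. A node of $X$ can join only these two kinds of pieces, with propensity $(1-o(1))e^{(0.9u_T+0.1y_T)/\theta}$. Its total propensity is at least $(1-o(1))M^4e^{0.1/\theta}$. The special pieces contribute at least $(1-o(1))Me^{0.9/\theta}$, and the ordinary pieces at most $M^4e^{0.1/\theta}$.

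W.o.p., at least $0.6M^5$ nodes of $X$ remain free up to step $\tau$, since few are visited and only primers and nodes of $U\cup Y$ can capture them. In each step, therefore,

- a given ordinary piece receives a node of $X$ with probability at most $4M/N$, and
- some special piece receives a node of $X$ with probability at least $AM^2/(4N)$.

We first bound the number of special pieces. Let $\ell=\lceil5\lambda\rceil$. Call a piece *overloaded* if it has received $\ell$ nodes of $X$ while it was ordinary. The probability that $j$ given pieces are overloaded by step $2t_1$ is at most

$$\Big(\frac{8et_1M}{N\ell}\Big)^{j\ell}\le\Big(\frac{520e}A\Big)^{j\ell}\le A^{-j\ell/2}\le N^{-2j}.$$

A union bound with $j=\lceil\Lambda\rceil$ shows that w.o.p. at most $\Lambda$ pieces are overloaded.

A piece that is neither special nor overloaded has $x_T\le\ell+160$. Its propensity for a node of $Y$ is at most $N^{0.6}$. By (O2), a visited node of $Y$ joins an ordinary piece that is not overloaded with probability at most $4M^4N^{-0.4}=4M^{-4}$. W.o.p., this happens at most $\Lambda$ times. The number of special pieces is thus at most $M+2\Lambda+160\le2M$.

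By step $t_1$, the special pieces have w.o.p. received at least $t_1AM^2/(8N)\ge40M\lambda$ nodes of $X$. One of them has $x_T\ge20\lambda$, and hence propensity at least $N^2$ for nodes of $Y$.

Next we check that enough nodes of $Y$ remain free. Apart from captures by primers, a given free node of $Y$ stops being free in a given step with probability at most $5M/N$. Each step removes at most two such nodes. Consider an epoch of $\lceil N/(100M)\rceil$ steps that starts with $F\ge M^{3.9}$ free nodes of $Y$. W.o.p., at most $F/5$ of its steps remove any, so at least $F/2$ remain.

The first $2t_1$ steps are covered by at most $1+65000\lambda/A\le1+0.0004\log N$ epochs. Here we use $\theta e^{-0.8/\theta}\le e^{-16}/20$. So w.o.p. at least $M^{3.9}$ nodes of $Y$ remain free throughout.

Between steps $t_1$ and $2t_1$, a visited free node of $Y$ joins a piece of propensity above $N^{0.6}$ with probability at least $1/2$. That piece is special or overloaded, so it is special afterwards. W.o.p., the special pieces receive at least $t_1M^{3.9}/(5N)\ge M^{2.8}$ nodes of $Y$. One of them then has $y_T\ge M^{1.8}/2$ and is ripe.

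*Stage 3: only one piece collects many nodes of $Z$.* We show that w.o.p. at most one piece ever has $z_T\ge M^7$. This is a form of the monopoly effect in urns with feedback [12].

Fix two pieces, and let $z$ and $z'$ count their nodes of $Z$ other than primers. For a node of $Z$, the difference between their gains is $(z-z')/2+\xi$. The term $\xi$ comes from the primers and from $X$, $Y$ and $W$. Over the entire refinement, both $|\xi|$ and the total variation of $\xi$ are at most $3M^3$.

Put $g=7M^3$. By (O1), once $|z-z'|>g$, the smaller count never increases again. From the time at which $z,z'\ge2$, call a step a *contest* if it increases $z$ or $z'$. If both pieces reach $M^7$ nodes of $Z$, there are at least $M^7/2$ contests during which $|z-z'|\le g$. Divide the contests into blocks of $3g$, which gives at least $M^4/43$ complete blocks.

Call a block *decisive* if the piece with the larger gain at its start wins every contest until either the block ends or $\xi$ has varied by more than $\theta$ within the block. Given the past, a block is decisive with probability at least

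$$\prod_{i\ge0}\frac1{1+e^{1-i/(2\theta)}}\ge\frac14.$$

So w.o.p. at least $M^4/215$ of these blocks would be decisive. However, no piece can win $3g$ consecutive contests while $|z-z'|\le g$. Every decisive block must therefore use up variation $\theta$, and there are at most $3M^3/\theta\le3M^3\log N$ such blocks. This is a contradiction. The failure probability is $e^{-\Omega(M^4)}$, which allows a union bound over all pairs of pieces.

Between steps $\tau$ and $2\tau$, w.o.p. at least $M^{19}/3$ free nodes of $Z$ are visited. A ripe piece exists, so by (O1) and Eq. (C1) each of these nodes joins a piece with $y_T\ge1$. There are at most $M^4$ such pieces, and all but one have $z_T<M^7$. From step $2\tau$ onwards, there is thus a piece $P$ with $z_P\ge M^{19}/4$, and all other pieces have $z_T<M^7$.

*Stage 4: the piece $P$ absorbs $W$.* Let $n_j=|P\cap W_j|$, with $n_0=n_5=0$. Call $W_j$ *attracted* if

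$$n_{j-1}+n_j+n_{j+1}\ge\gamma w_P.$$

For a node of an attracted class, the gain of $P$ is at least $M^2/5$. As long as Eq. (C2) holds, every other gain is less than $\Lambda$. By (O1), a visited free node of an attracted class then joins $P$.

The class with the largest $n_j$ is always attracted. Up to step $10\tau$, each step visits a free node of any specified class $W_j$ with probability at least $0.9\rho$. So w.o.p. $w_P\ge1.6\rho\tau$ at step $4\tau$, and some $n_j$ is at least $0.4\rho\tau=20\gamma\tau$.

Since $w_P\le10\tau+1$ up to step $10\tau$, this class and its neighbouring classes stay attracted until then. After $\tau$ further steps, the neighbouring classes w.o.p. also have at least $0.4\rho\tau$ nodes in $P$. Three such rounds reach all four classes. All classes are therefore attracted from step $7\tau$ to step $10\tau$.

Up to step $N/10$, each step visits a free node of $W_1$ with probability at least $1/4$, and the same holds for $W_4$. So w.o.p., for all $10\tau\le t\le N/10$, at least $(t-7\tau)/5\ge0.06t$ free nodes of each of these two classes are visited between steps $7\tau$ and $t$.

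All classes are attracted whenever $\min(n_1,n_4)\ge\gamma w_P$. Moreover, Eq. (C2) remains valid as long as all classes are attracted. By induction, all classes stay attracted up to step $N/10$. At that point $\min(n_1,n_4)\ge0.005N>\gamma N$, so they stay attracted until the end.

It follows that a visited node of $W$ lies outside $P$ only in three cases: it is a primer, it was visited or captured by step $7\tau$, or it was captured by a primer or a node outside $W$. There are $o(N)$ such nodes. By Hoeffding's inequality, the numbers of visited nodes in $W_1$ and in $W_4$ w.o.p. differ by $o(N)$ at all times. So every piece is always balanced. At the end, $P$ contains all but $o(N)$ nodes of $W$, so every union of pieces is balanced. ∎

Suppose that $\Gamma$ is a community and that the event of Lemma 8 occurs. By Lemma 7, the actual refinement coincides with the unrestricted one. At all levels of the iteration, every node within $\Gamma$ is a balanced set, so none of them moves. Hence $\Gamma$ survives an iteration with probability at least $1-N^{-\lambda/10^4}$.

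**Lemma 9.** *From the singleton partition, the first local moving phase makes $\Gamma$ one community with probability at least $\frac12(2N)^{-160}$.*

*Proof.* With probability at least $(2N)^{-160}$, the queue starts with the primers, led by one from $U$. The first primer joins another primer. Each remaining primer then prefers their community to every singleton.

Suppose that this community consists of all nodes visited so far, and that it contains $w$ nodes of $W$, of which $n_j$ lie in $W_j$. Singletons offer a gain of less than $1$. Because of the primers, the community offers a gain of at least $2$ to each node outside $W$. To a node of $W$, it offers at least $\min(n_1,n_4)-\gamma w-o(1)$.

For $w\le10^6$, this exceeds $1$, since $n_1,n_4\ge20$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ we have $\min(n_1,n_4)\ge w/4$ for all $w>10^6$. In that case, every node joins the community on its first visit. By Lemma 7, no node leaves it afterwards. ∎

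### 3. Proof of Theorem 2

If $\theta\log n\le2\cdot10^9$, then $\Phi=O(1/\theta)$ and $1/\theta=\Omega(\log n)$. The theorem then follows from Lemma 6, since $a$ is a constant.

Otherwise, let $M$ be the largest even integer with $2N^{162}\le n$. For large $n$, we have $\log N\ge(\log n)/200$, and hence $\lambda\ge10^7$. Take $N^{161}$ disjoint copies of $\Gamma$. The weights allow $q=O(N^3)\le n$.

The initial orders within the copies are independent. By Lemma 9, with probability $1-o(1)$ some copy becomes one community in the first local moving phase. With probability at least $3/4$, the first such copy survives $N^{\lambda/10^4}/4$ iterations. Finally,

$$\lambda\log N\ge\frac{\theta\log^2n}{40000}\ge\frac{\Phi}{80000},$$

which completes the proof. ∎

## Appendix D: Cuts with few edges

*Proof of Theorem 4.* For disjoint sets $S$ and $T$, write $b(S,T)=E(S,T)-\gamma'\|S\|\|T\|$. For CPM, $\|S\|=|S|$ and $\gamma'=\gamma$. For modularity, $\|S\|$ is the sum of the degrees in $S$, and $\gamma'=\gamma/2m$, where $m$ is the number of edges. Let $(S,C-S)$ be the given cut, so that $b(S,C-S)<0$.

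Repeatedly apply unrestricted refinement and aggregation to $C$. We say that this process *succeeds* if, at the start of some level, a node has a negative boundary. The process agrees with the actual iteration until the latter makes a local move or produces a piece with a negative boundary. As in Lemma 1, success therefore implies an unstable iteration.

In the *guided* process, each choice is conditioned on not crossing the cut. Consider a node $v$ with $k_v$ edges across the cut. It has at most $k_v$ options across the cut, each with propensity at most $e^{k_v/\theta}$. It avoids them with probability at least

$$\frac1{1+k_ve^{k_v/\theta}}\ge e^{-2k_v/\theta}.$$

Since $\sum_vk_v\le2k$, conditioning increases the probability of a trajectory by a factor of at most $e^{4k/\theta}$ per level.

Now consider a level of the guided process with $a$ nodes, all of non-negative boundary. At least $a-2k$ nodes have no edge across the cut. Each of them has positive total $b$ with the rest of its own side. If it is alone at its visit, it therefore merges with probability at least $1/2$. So $a$ decreases by at least $(a-2k)/4$ in expectation.

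In addition, summing the boundaries of the nodes in $S$ and using $b(S,C-S)<0$ shows that two nodes in $S$ have $b>0$ between them. Some merger thus occurs with probability at least $1/2$.

It follows that $2\min(a,4k)+8\log a$ decreases by at least $1$ in expectation at each level before success. By Markov's inequality, the guided process succeeds within $16(k+\log n)$ levels with probability at least $1/2$. Removing the conditioning gives the bound $\frac12\exp(-64k(k+\log n)/\theta)$. ∎
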